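# Nearly arbitrary error curves and a weighted I-MMSE relation for spiked matrix models with structured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one signal is observed in rotationally invariant noise from a trace ensemble. At a fixed signal-to-noise ratio (SNR), the replica method predicts that this model has the minimum mean-square error (MMSE) of a surrogate with Gaussian noise. We prove that the analogy does not extend to the dependence on the SNR. On a compact interval of positive SNRs, every continuous curve with values in $[0,1]$ is, to any given accuracy, the asymptotic MMSE of such a model. The potential is a polynomial and the noise spectrum is a single interval. The i.i.d. prior can be any standardized, sub-Gaussian, non-Gaussian law that is close enough to the normal one, depending on the target. For every such prior, close to normal or not, weak recovery can be made impossible on one compact set of positive SNRs and possible on any disjoint compact set. In the other direction, we prove a weighted I-MMSE relation for all analytic potentials satisfying mild growth conditions. It shows that the mutual information is asymptotically non-decreasing in the SNR, even when the noise is not log-concave.

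## I. Introduction

The standard probabilistic model for principal component analysis (PCA) asks to estimate $xx^\intercal$, with $x\in\mathbb R^N$, from

$$Y=\frac{\lambda}{N}xx^\intercal+Z.\tag{1}$$

Here $\lambda>0$ is the signal-to-noise ratio (SNR) and $Z$ is a symmetric noise matrix. If $Z$ is a Gaussian Wigner matrix, the dependence on $\lambda$ is rigid. Adding independent noise turns a strong observation into a weaker one, so the minimum mean-square error (MMSE) is non-increasing and weak recovery has a single threshold. The I-MMSE relation [1] gives the MMSE as a derivative of the mutual information, and the limits of both are known [2].

A tractable model of correlated noise is the trace ensemble, whose density is proportional to $\exp(-\frac N2\operatorname{Tr}V(Z))$. Replica predictions for low-degree potentials $V$ were obtained in [3]. Barbier, Camilli, Xu and Mondelli [4] extended them to every analytic $V$. They also observed that, at each $\lambda$, their fixed point is that of a Gaussian surrogate with an effective SNR $\tilde\lambda$. The same fixed point equations describe the message passing algorithm of Dudeja, Liu and Ma [5], and the rectangular model is treated in [6]. Both [4] and [6] point out that the I-MMSE relation is unavailable for structured noise.

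Much more is known about how the spectrum of $Y$ depends on $\lambda$. The top eigenvector has a single threshold [7, 8]. If the noise spectrum has gaps, one spike can create several outliers [9], and these can be combined into a better estimator [10]. Such results concern particular estimators, and a connected noise spectrum allows at most one outlier. One might therefore expect the surrogate of [4] to carry the whole Gaussian picture over to connected spectra. We show that it does not.

### A. Our contributions

All priors below are centered, have unit variance and are sub-Gaussian. No proof uses the replica formula.

*i)* We approximate any continuous $[0,1]$-valued curve on a compact interval of positive SNRs by the asymptotic MMSE of (1). The potential is a polynomial with connected spectrum. The prior is any non-Gaussian law sufficiently close to the normal one, for instance a normalized sum of many random signs (Result 1).

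- *i-a)* Any two curves can be obtained with the same prior, nearly the same mutual information on that interval, and nearly the same noise moments up to any given order.
- *i-b)* The required closeness to the normal law must depend on the target. No single non-Gaussian prior with bounded density with respect to the normal law realizes all curves (Appendix).

*ii)* For every non-Gaussian prior and any two disjoint compact sets of positive SNRs, we construct a potential of the same kind for which weak recovery is impossible on the first set and possible on the second. The Gaussian prior is the only one that has a single threshold for all these potentials (Result 2).

*iii)* We prove an I-MMSE relation for analytic potentials under growth conditions, and for arbitrary signal laws with concentrated norm. The error is weighted by the squared modulus of the Stieltjes transform of the noise. Asymptotic monotonicity of the mutual information follows (Result 3).

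The statements are information-theoretic. Our estimator is an exhaustive search, we do not bound the degrees of the potentials, and the overlap obtained in *ii)* may be small. We do not know whether a convex potential can give a non-monotone MMSE.

## II. Setting

A *potential* is a real-analytic $V:\mathbb R\to\mathbb R$ such that $V(t)\ge|t|^\alpha-C$ for some $\alpha>0$ and $V''$ grows at most polynomially. The noise $Z$ is real symmetric, independent of $x$, with density proportional to $\exp(-\frac N2\operatorname{Tr}V(Z))$.

A *prior* $P_X$ is a sub-Gaussian law with mean zero and variance one. Except in Sec. V, the signal has law $P=P_X^{\otimes N}$. None of $V,P_X,\lambda$ depends on $N$. We write "w.h.p." for "with probability tending to one".

The quantities of interest are

$$i_N(\lambda)=\frac1NI(x;Y),\qquad \mathrm{mmse}_N(\lambda)=\frac1{N^2}\mathbb E\big\|xx^\intercal-\mathbb E[xx^\intercal\mid Y]\big\|_{\rm F}^2 .$$

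Weak recovery is *impossible* if $\mathrm{mmse}_N\to1$, and *possible* if $\limsup\mathrm{mmse}_N<1$.

Let $x'$ be a sample from the posterior, independent of $x$ given $Y$, and put $q=x^\intercal x'/N$. The pairs $(x,Y)$ and $(x',Y)$ have the same law (the Nishimori identity). All moments of $q$ are bounded, and

$$\mathrm{mmse}_N=1-\mathbb Eq^2+o(1).\tag{2}$$

We use the following standard facts on trace ensembles; see [11, Theorem 1.1 and Sec. 3.1], [12, Ch. 11] and [13].

**(a)** The empirical spectral law of $Z$ converges to a compactly supported probability measure $\rho=\rho_V$. It is characterized by the property that $U(t)=V(t)-2\int\log|t-s|\,d\rho(s)$ attains its minimum everywhere on $\operatorname{supp}\rho$.

**(b)** Let $\mathcal S$ be the compact set of minimizers of $U$. W.h.p. the spectrum of $Z$ lies in any given neighborhood of $\mathcal S$. Each moment of $\|Z\|$ stays bounded as $N\to\infty$.

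**(c)** The measure $\rho$ has a Hölder continuous density, also denoted $\rho$, and $\int V'd\rho=0$. Its Stieltjes transform $g(z)=\int(z-s)^{-1}d\rho(s)$ extends continuously to the closed upper half-plane. On the real line $U'=V'-2\operatorname{Re}g$, and

$$\Lambda(t):=\int\frac{V'(t)-V'(s)}{t-s}\,d\rho(s)=g(t)\big(V'(t)-g(t)\big).\tag{3}$$

We call $V$ *one-cut* if $\mathcal S=[a,b]$ and $\rho(t)=h(t)\sqrt{(b-t)(t-a)}$ with $h>0$ on $[a,b]$.

The next definitions apply to any compactly supported Hölder probability density $\rho$, whose transform $g$ is then bounded and continuous. Put

$$\phi(t)=\phi_\lambda(t)=|1-\lambda g(t)|^2,\qquad t\in\mathbb R .$$

This function appears in [5]. On $\operatorname{supp}\rho_V$ it equals $1-J$, where $J$ is the pre-processing function of [4].

Let $\nu=\nu_\lambda$ be the probability measure with Stieltjes transform $g/(1-\lambda g)$, familiar from the theory of rank-one perturbations [14]. By Stieltjes inversion, $\nu$ has density $\rho/\phi$ on the open set $\{\phi>0\}$. Since $\rho$ vanishes where $\phi$ does,

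$$\phi\,d\nu=d\rho,\qquad\text{and hence}\qquad\int\frac{d\rho}{\phi}\le1.\tag{4}$$

For $\theta>0$ define

$$m(\lambda)=\nu(\phi=0),\qquad m_\theta(\lambda)=\int\frac{\theta\,d\nu}{\theta+\phi}=1-\int\frac{d\rho}{\theta+\phi},$$

and for $\theta\ge0$ define

$$I_\theta(\lambda)=\frac12\int\log(\theta+\phi)\,d\rho .$$

The function $m_\theta$ is continuous in $\lambda$ and decreases to $m$ as $\theta\downarrow0$. By (4),

$$0\le I_\theta-I_0\le\theta/2.\tag{5}$$

Finally, let $\rho=\rho_V$. The eigenvectors of $Z$ are Haar distributed, so $N^{-1}x^\intercal(z-Z)^{-1}x\to g(z)$. The Sherman–Morrison formula and (b) then give, for every continuous $\psi$ and in probability,

$$\frac1N\operatorname{Tr}\psi(Y)\to\int\psi\,d\rho,\qquad\frac1Nx^\intercal\psi(Y)x\to\int\psi\,d\nu.\tag{6}$$

The same holds with $x'$ in place of $x$.

## III. Information limits with a prescribed shape

We now state our main result. The quadratic Wasserstein distance is denoted $W_2$.

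**Result 1 (Prescribed MMSE and mutual information).** *Fix $0<\lambda_0<\lambda_1$, a continuous function $M:[\lambda_0,\lambda_1]\to[0,1]$, a compactly supported probability measure $\rho_0$, an integer $D$ and $\varepsilon\in(0,1)$. For every sufficiently large $K$ there is $\delta>0$ with the following property.*

*For every non-Gaussian prior with $W_2(P_X,\mathcal N(0,1))\le\delta$, there is a one-cut polynomial potential $V$ such that, for all $\lambda\in[\lambda_0,\lambda_1]$,*

$$\limsup_{N\to\infty}|\mathrm{mmse}_N(\lambda)-M(\lambda)|\le\varepsilon,\qquad\limsup_{N\to\infty}|i_N(\lambda)-K-\log\lambda|\le\varepsilon .$$

*Moreover, the first $D$ moments of $\rho_V$ are within $\varepsilon$ of those of $\rho_0$.*

For two targets one can use the same $K$ and the smaller $\delta$. Thus two models with the same prior can have MMSE near $0$ and near $1$ throughout the interval, while their mutual informations there, and their first $D$ noise moments, agree up to $2\varepsilon$. The MMSE can also rise from nearly $0$ to nearly $1$ as the signal gets stronger.

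The mechanism is as follows. A noise spectrum made of many narrow peaks splits the spike among many outliers. A thin layer of noise eigenvalues dissolves the outliers that fall in it. The outliers move with $\lambda$, so the layer can be placed to leave a prescribed fraction intact at each $\lambda$. A non-Gaussian prior allows the intact pieces to be reassembled, but if it is close to Gaussian the dissolved pieces are lost. A second, much thinner layer then connects the spectrum.

### A. Comparison with a Gaussian posterior

Let $\gamma=\mathcal N(0,I_N)$, let $p(Y\mid x)$ be the likelihood, and let $Q(Y)=\int p(Y\mid w)\,\gamma(dw)$. The law $Q$ is orthogonally invariant. For $\theta>0$ put $\Sigma=(\theta+\phi(Y))^{-1}$ and

$$L_\theta(x,Y)=(\det\Sigma)^{-1/2}\exp\Big(-\frac12x^\intercal(\Sigma^{-1}-I)x\Big).$$

This is the density of $\mathcal N(0,\Sigma)$ with respect to $\gamma$. The following lemma is a one-sided rigorous form of the reduction to a quadratic model proposed in [4].

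**Lemma 1.** *Let $V$ be a polynomial potential and $\lambda,\theta>0$. For every prior,*

$$\frac1N\log L_\theta(x,Y)\to I_\theta-\frac\theta2\ \text{ in }L^1,\qquad\limsup_N i_N\le I_0.\tag{7}$$

*For any sequence of events $\mathcal E$ depending on $(x,x',Y)$,*

$$\mathbb P(\mathcal E)\le o(1)+e^{3\theta N}\int_{\mathcal E}L_\theta(x,Y)L_\theta(x',Y)\,P(dx)P(dx')Q(dY).\tag{8}$$

*Proof.* The first limit follows from (6) and $\int(\theta+\phi-1)\,d\nu=\theta$. Here and below, bounded moments upgrade convergence in probability to convergence in $L^1$.

Let $\ell(x,Y)=p(Y\mid x)/Q(Y)$ and $\mu=\mathcal N((\theta\Sigma)^{1/2}x,\Sigma)$. Changing measure from $\gamma$ to $\mu$ in $Q$ and applying Jensen's inequality gives

$$\frac{\log\ell(x,Y)}N\le\frac{\mathrm{KL}(\mu\|\gamma)}N+\frac12\,\mathbb E_{w\sim\mu}\Big[\operatorname{Tr}V\big(Y-\tfrac\lambda Nww^\intercal\big)-\operatorname{Tr}V\big(Y-\tfrac\lambda Nxx^\intercal\big)\Big].\tag{9}$$

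By (6), the first term on the right satisfies

$$\frac{\operatorname{Tr}\Sigma+\theta x^\intercal\Sigma x-N-\log\det\Sigma}{2N}\to\frac{(1-m_\theta)+m_\theta-1}2+I_\theta=I_\theta .$$

For the second term, note that $\operatorname{Tr}V(Y-\frac\lambda Nww^\intercal)-\operatorname{Tr}V(Y)$ is a fixed polynomial in the numbers $w^\intercal Y^kw/N$ with $k<\deg V$. For $w\sim\mu$, (6) and (4) give

$$\frac{w^\intercal Y^kw}N\to\int\frac{\theta t^k\,d\nu}{\theta+\phi}+\int\frac{t^k\,d\rho}{\theta+\phi}=\int t^k\,d\nu .$$

These are also the limits for $x$. Hence the right side of (9) tends to $I_\theta$ in $L^1$.

Let $P_Y$ be the law of $Y$. Since $Ni_N=\mathbb E\log\ell-\mathrm{KL}(P_Y\|Q)$, we obtain $\limsup i_N\le I_\theta$. Letting $\theta\downarrow0$ completes (7).

We have also shown that $\ell\le e^{\theta N}L_\theta$ w.h.p., at both $(x,Y)$ and $(x',Y)$. The law of $(x,x',Y)$ has density $\ell(x,Y)\ell(x',Y)/\bar\ell(Y)$ with respect to $P\otimes P\otimes Q$, where $\bar\ell=dP_Y/dQ$. Since $P_Y(\bar\ell<e^{-\theta N})\le e^{-\theta N}$, (8) follows. ∎

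### B. Two-sided bounds on the MMSE

The constants in the next two lemmas do not depend on the degree of $V$. This will allow us to choose $V$ last.

**Lemma 2 (Lower bounds).** *Given $\kappa,\varepsilon\in(0,1)$ and $C_0\ge1$, there is $\delta>0$ such that the following holds. If $V$ is a polynomial potential, $\phi_\lambda\le C_0$ on $\mathbb R$, and $W_2(P_X,\mathcal N(0,1))\le\delta$, then*

$$\liminf_N\mathrm{mmse}_N\ge1-(m_\kappa+\varepsilon)^2,\qquad\liminf_Ni_N\ge I_0-\varepsilon .$$

*Proof.* Set $\theta=\varepsilon^2\kappa^2/(2000C_0)$ and $\delta=\theta^2$.

*Comparing $P$ with $\gamma$.* Let $\tilde x=\sqrt{1-\theta^2}\,x+\theta\xi$, with $\xi\sim\gamma$ independent. This operation preserves the normal law. By convexity of relative entropy under an optimal coupling, each coordinate of $\tilde x$ has relative entropy at most $\delta^2/(2\theta^2)<\theta$ with respect to $\mathcal N(0,1)$.

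By the law of large numbers, w.h.p. $\|\tilde x-x\|\le2\theta\sqrt N$ and the density of $\tilde x$ with respect to $\gamma$, evaluated at $\tilde x$, is at most $e^{\theta N}$. Let $\mathcal T$ be the set of $x$ with $\|x\|\le2\sqrt N$ for which these two properties hold together with conditional probability at least $1/2$. Then $P(\mathcal T)\to1$.

Suppose $H_0,H\ge0$ satisfy $H_0(x)\le H(w)$ whenever $x\in\mathcal T$ and $\|w-x\|\le2\theta\sqrt N$. Averaging over $\xi$ gives

$$\int_{\mathcal T}H_0\,dP\le2e^{\theta N}\int H\,d\gamma.\tag{10}$$

The same holds for functions of two vectors, with the factor squared. Under such displacements a bilinear form of norm at most one changes by at most $12\theta N$, and $\log L_\theta$ changes by at most $6C_0\theta N$.

*The overlap.* Let $T=\kappa(\kappa+\phi(Y))^{-1}$. By Cauchy–Schwarz and (6), $|x^\intercal Tx'|\le(m_\kappa+\varepsilon/2)N$ w.h.p.

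If $w,w'$ are independent with law $\mathcal N(0,\Sigma)$, then $w^\intercal(I-T)w'=\sum_ic_i\xi_i\xi_i'$ with independent standard normal variables. The $c_i$ are values of $\phi/((\kappa+\phi)(\theta+\phi))$, so they lie in $[0,1/\kappa]$. We have $\mathbb Ee^{s\xi_1\xi_1'}\le e^{s^2}$ for $s^2\le1/2$. Chernoff's bound with parameter $\varepsilon\kappa^2/8$ therefore gives, for every $Y$,

$$\mathbb P\big(|w^\intercal(I-T)w'|\ge\varepsilon N/4\big)\le2e^{-N\varepsilon^2\kappa^2/64}.$$

Since $12\theta\le\varepsilon/4$, (8) and (10) yield

$$\mathbb P\big(|x^\intercal(I-T)x'|\ge\varepsilon N/2\big)\le o(1)+8\exp\Big(N\big(5\theta+12C_0\theta-\tfrac{\varepsilon^2\kappa^2}{64}\big)\Big)\to0 .$$

Thus $|q|\le m_\kappa+\varepsilon$ w.h.p., and (2) gives the first claim.

*The mutual information.* The Donsker–Varadhan inequality states that

$$I(x;Y)\ge\mathbb Eh(x,Y)-\mathbb E\log\int e^{h(w,Y)}P(dw).$$

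Take $h=\mathbf 1_{\mathcal T}\log L_\theta$. By (10), the inner integral is at most $1+2e^{(1+6C_0)\theta N}$. With (7) we get $\liminf i_N\ge I_\theta-8C_0\theta\ge I_0-\varepsilon$. ∎

The upper bound uses projection pursuit. It rests on the fact that all directions in a random subspace of small relative dimension have nearly Gaussian coordinates; compare [15].

**Lemma 3 (Upper bound).** *For every non-Gaussian prior and $\varepsilon>0$, there is $\theta\in(0,1]$ such that, for all potentials and all $\lambda>0$,*

$$\limsup_N\mathrm{mmse}_N\le1-(m_\theta-\varepsilon)_+^2 .$$

*Proof.* Let $X\sim P_X$ and $\xi\sim\mathcal N(0,1)$ be independent. The normal law is determined by its moments, so some Hermite polynomial has $c_k=\mathbb E\,\mathrm{He}_k(X)\ne0$, with $k\ge3$. For $|\alpha|\le1$,

$$\mathbb E\,\mathrm{He}_k\big(\alpha X+\sqrt{1-\alpha^2}\,\xi\big)=c_k\alpha^k .$$

Choose $\eta>0$ with $(8\eta)^{2/k}\le\varepsilon/3$. Truncating $\mathrm{He}_k/c_k$ gives a bounded function $\psi$, with Lipschitz constant $L$, such that $\Psi(\alpha)=\mathbb E\psi(\alpha X+\sqrt{1-\alpha^2}\xi)$ is within $\eta$ of $\alpha^k$ on $[-1,1]$. For unit vectors $e$ put

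$$\hat\Psi(e)=\frac1N\sum_i\psi(\sqrt Ne_i).$$

This function is $L$-Lipschitz.

For a small $s>0$, let $E$ be the spectral subspace of $Y$ on which $\phi\le s$. Let $\hat e$ maximize $|\hat\Psi|$ over the unit sphere of $E$. By (4), $\rho(\phi\le2s)\le2s$, so $\dim E\le3sN$ w.h.p.

Put $u=x/\|x\|$. We claim that, for $s$ small enough depending only on $\eta,L,k$, w.h.p.

$$\sup_{e\in E,\ \|e\|=1}\big|\hat\Psi(e)-(e^\intercal u)^k\big|\le4\eta.\tag{11}$$

Given $x$, the law of $Y$ is invariant under the orthogonal matrices that fix $u$. We may therefore replace $E$ by $OE$, where $O$ is an independent Haar element of that group. For a fixed unit vector $e$ with $e^\intercal u=\alpha$, we have $Oe=\alpha u+\sqrt{1-\alpha^2}\,v$, with $v$ uniform on the unit sphere of $u^\perp$.

Couple $\sqrt Nv$ to a standard Gaussian vector at expected distance $o(\sqrt N)$. The law of large numbers and equicontinuity in $\alpha$ then give $\mathbb E_O\hat\Psi(Oe)-\Psi(\alpha)\to0$ in probability, uniformly in $\alpha$. By concentration on the sphere, $\hat\Psi(Oe)$ is within $\eta$ of its mean except with probability $2e^{-cN\eta^2/L^2}$, where $c$ is universal.

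The unit sphere of $E$ has a net of radius $r=\eta/(L+k)$ with at most $(1+2/r)^{3sN}$ points. A union bound over this net proves (11) for small $s$.

Let $\Pi_E$ be the projector on $E$. By (11), $|\hat e^\intercal u|^k\ge\|\Pi_Eu\|^k-8\eta$, and hence $(\hat e^\intercal u)^2\ge\|\Pi_Eu\|^2-\varepsilon/3$. Take $\theta=\min(1,s\varepsilon/3)$. Since

$$\mathbf 1_{\phi\le s}\ge\frac\theta{\theta+\phi}-\frac\theta s,$$

(6) gives $(\hat e^\intercal u)^2\ge m_\theta-\varepsilon$ w.h.p. If $m_\theta>\varepsilon$, then $E\neq\{0\}$ w.h.p. and the estimator $N(m_\theta-\varepsilon)\hat e\hat e^\intercal$ has the required error. Otherwise the zero estimator does. ∎

### C. Designing the noise spectrum

It remains to solve an inverse problem for $m(\lambda)$. The perturbation used below is a Boolean convolution [16].

**Lemma 4.** *Let $f:[\lambda_0,\lambda_1]\to[0,1]$ be continuous, and let $\rho_0,D,\varepsilon$ be as in Result 1. For every sufficiently large $K$ there is a smooth compactly supported probability density $\rho$, whose first $D$ moments are within $\varepsilon$ of those of $\rho_0$, such that on $[\lambda_0,\lambda_1]$*

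$$|m(\lambda)-f(\lambda)|\le\varepsilon,\qquad|I_0(\lambda)-K-\log\lambda|\le\varepsilon .$$

*Proof.* Extend $f$ continuously, with values in $[0,1]$, to $\mathcal W=[\lambda_0/2,2\lambda_1]$.

*Step 1: splitting the spike.* Choose $R$ with $\operatorname{supp}\rho_0\subset(-R,R-5\lambda_1)$. Put $h=2R/n$ and $t_j=-R+jh$ for $1\le j\le n$. Round $\rho_0$ to this grid, and mix it with the uniform law on the grid, giving the latter weight $n^{-1/2}$. We obtain $\bar\rho=\sum_jp_j\delta_{t_j}$ with $p_j\ge n^{-3/2}$. Its moments tend to those of $\rho_0$ as $n\to\infty$.

Let $\bar g$ be its Stieltjes transform and $\bar F=1/\bar g$. For $\lambda>0$, the equation $\bar F=\lambda$ has exactly $n$ solutions $z_j(\lambda)\in(t_j,t_{j+1})$, where $t_{n+1}=\infty$. Each is continuous and increasing in $\lambda$. For large $n$,

$$\bar g(R+h)\le\frac1{4\lambda_1}+O(n^{-1/2}\log n)<\frac1{2\lambda_1}.$$

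Hence $z_j(\lambda)-t_j<h$ for every $j$, including $j=n$, and every $\lambda\in\mathcal W$. The residues $\mu_j$ of $1/(\bar F-\lambda)$ sum to one and satisfy

$$0<\mu_j(\lambda)=\frac1{\bar F'(z_j)}=\frac1{\lambda^2|\bar g'(z_j)|}\le\frac{h^2}{\lambda^2p_j}=O(n^{-1/2}).$$

Fix $n$ so large that all $\mu_j\le\varepsilon/2$ on $\mathcal W$, and that the first $D$ moments of $\bar\rho$ are within $\varepsilon/2$ of their targets.

*Step 2: dissolving selected outliers.* Put $s_j=\mu_1+\dots+\mu_j$. The compact intervals $z_j(\mathcal W)$ are disjoint and contain no grid point. Consider the compact set

$$\mathcal K=\bigcup_j\{z_j(\lambda):\lambda\in\mathcal W,\ s_j(\lambda)\le f(\lambda)\}.$$

Choose a smooth compactly supported $\omega\ge0$ whose zero set within $[-R,R+2h]$ is exactly $\mathcal K$. Its Stieltjes transform $g_\omega$ is smooth on the closed upper half-plane, and $g_\omega,g_\omega'$ are bounded. For $\eta>0$ define

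$$F_\eta=\bar F-\eta g_\omega,\qquad g_\eta=1/F_\eta.\tag{12}$$

The function $F_\eta$ maps the upper half-plane to itself, and $F_\eta(z)\sim z$ at infinity. So $g_\eta$ is the Stieltjes transform of a probability measure $\rho_\eta$.

For small $\eta$, $F_\eta$ has no real zero. Indeed, $\operatorname{Im}F_\eta=\pi\eta\omega$ on $\mathbb R$. On $\{\omega=0\}$ the function $|\bar F|$ is bounded below, because it vanishes only at the $t_j$ and grows at infinity. Near a pole of $\bar F$ we can write $g_\eta=\bar g/(1-\eta\bar gg_\omega)$. Thus $g_\eta$ is smooth up to the real line, and $\rho_\eta=\eta\omega|g_\eta|^2$ is a smooth density supported in $\operatorname{supp}\omega$.

Fix $\lambda\in[\lambda_0,\lambda_1]$. The errors below are as $\eta\to0$, uniformly in $\lambda$. For the density $\rho_\eta$, the measure $\nu_\lambda$ has transform $1/(F_\eta-\lambda)$, and $\{\phi=0\}=\{F_\eta=\lambda\}$.

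A real solution of $\operatorname{Re}F_\eta=\lambda$ has $\bar F=\lambda+O(\eta)$, so it lies in some $z_j(\mathcal W)$. On these intervals $\bar F'\ge1$. Each therefore contains exactly one solution, of the form $z_j(\lambda^{(j)})$ with $\lambda^{(j)}=\lambda+O(\eta)$.

This point is a zero of $\phi$ exactly when $\omega$ vanishes there, that is, when $s_j(\lambda^{(j)})\le f(\lambda^{(j)})$. It is then an atom of $\nu_\lambda$, of mass $1/F_\eta'=\mu_j(\lambda)+o(1)$. Consequently

$$m(\lambda)=\sum_{j\in\mathcal J}\mu_j(\lambda)+o(1),$$

where $\mathcal J$ contains every $j$ with $s_j(\lambda)\le f(\lambda)-o(1)$, and only indices with $s_j(\lambda)\le f(\lambda)+o(1)$. The $s_j$ increase from $0$ to $1$ in steps of at most $\varepsilon/2$. Hence $|m-f|\le\varepsilon$ for all small $\eta$.

*Step 3: the mutual information.* As $\eta\to0$, $\rho_\eta\to\bar\rho$ weakly with uniformly bounded supports, so the moments converge. Moreover $|F_\eta|\le|\bar F|+O(\eta)$, and $\bar F$ vanishes at the atoms of $\bar\rho$. Thus $|g_\eta|\to\infty$ in $\rho_\eta$-probability. The function

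$$K(\eta)=\frac12\int\log(1+|g_\eta|^2)\,d\rho_\eta$$

is continuous for small $\eta>0$ and tends to infinity as $\eta\to0$. We have

$$I_0(\lambda)-K(\eta)-\log\lambda=\frac12\int\log\Delta\,d\rho_\eta,\qquad\Delta=\frac{|1-\lambda g_\eta|^2}{\lambda^2(1+|g_\eta|^2)} .$$

Uniformly in $\lambda$, $\Delta\to1$ in probability. Also $\Delta\le C$ and $1/\Delta\le C(1+1/\phi)$, with $C$ depending only on $\lambda_0,\lambda_1$. By (4), $\log\Delta$ is uniformly integrable, so the integral tends to zero uniformly in $\lambda$.

All the conclusions therefore hold with $K=K(\eta)$ for every $\eta$ in some interval $(0,\eta_0]$. Every $K\ge K(\eta_0)$ is attained in this way. ∎

The next lemma passes from a density to a polynomial potential, through the classical one-cut ansatz.

**Lemma 5.** *Let $\rho$ be a smooth compactly supported probability density. There are one-cut polynomial potentials $V_n$, with a common spectrum $[a,b]$, whose Stieltjes transforms converge to that of $\rho$ uniformly on $\mathbb R$. In particular the moments converge, and for each $\theta>0$ so do $m_\theta$ and $I_\theta$, locally uniformly in $\lambda$.*

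*Proof.* Take $(a,b)\supset\operatorname{supp}\rho$, and let $\sigma(t)=\sqrt{(b-t)(t-a)}$ on $[a,b]$. The function $h=\rho/\sigma$ is smooth and non-negative. Approximate $\sqrt{h+1/n}$ closely enough in $C^1[a,b]$ by a polynomial $p_n$, and put $h_n=c_n(p_n^2+1/n)$, where $c_n$ normalizes $\rho_n=h_n\sigma$.

Then $h_n>0$ on $\mathbb R$ and $h_n\to h$ in $C^1[a,b]$. So $\rho_n\to\rho$ in the Hölder norm $C^{1/2}(\mathbb R)$. This implies uniform convergence of the Stieltjes transforms.

Let $S(z)=\sqrt{(z-a)(z-b)}\sim z$, and let $V_n'$ be the polynomial part of $2\pi h_nS$ at infinity. It has odd degree and positive leading coefficient. The function $V_n'/2-\pi h_nS$ is analytic off $[a,b]$, vanishes at infinity, and has imaginary part $-\pi\rho_n$ on the upper side of the cut. It is therefore the Stieltjes transform $g_n$ of $\rho_n$.

It follows that $V_n'-2\operatorname{Re}g_n=2\pi h_n\operatorname{Re}S$. This is negative on $(-\infty,a)$, zero on $[a,b]$ and positive on $(b,\infty)$. By (a), $\rho_{V_n}=\rho_n$ and $\mathcal S=[a,b]$. ∎

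### D. Proof of Result 1

Put $f=\sqrt{1-M}$ and $\varepsilon'=\varepsilon/24$. We make four choices, in this order.

1. Take $\rho$ from Lemma 4 with accuracy $\varepsilon'$. As $\kappa\downarrow0$, the relatively open sets $\{m_\kappa<f+2\varepsilon'\}$ increase to $[\lambda_0,\lambda_1]$. By compactness, one $\kappa\in(0,1)$ works for all $\lambda$.
2. Let $C_0=1+\sup\phi_\lambda(t)$, with the supremum over $\lambda\in[\lambda_0,\lambda_1]$ and $t\in\mathbb R$. Take $\delta$ from Lemma 2 for $(\kappa,\varepsilon',C_0)$.
3. Given the prior, take $\theta$ from Lemma 3 with accuracy $\varepsilon'$. For $\rho$ we have $m_\theta\ge m\ge f-\varepsilon'$.
4. Take $V$ from Lemma 5, so close that $\phi\le C_0$ and that $m_\kappa$, $m_\theta$, $I_{\varepsilon'}$ and the first $D$ moments change by at most $\varepsilon'$.

For this $V$, Lemmas 2 and 3 give

$$1-(f+4\varepsilon')^2\le\liminf_N\mathrm{mmse}_N\le\limsup_N\mathrm{mmse}_N\le1-(f-3\varepsilon')_+^2 .$$

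Both sides are within $24\varepsilon'$ of $M$. By (5), $I_0$ changes by at most $2\varepsilon'$ in step 4. So (7) and Lemma 2 give $\limsup|i_N-K-\log\lambda|\le4\varepsilon'$. ∎

## IV. Weak recovery without a threshold

We now drop the requirement that the prior be close to Gaussian. The next statement covers, for example, the Rademacher and sparse Rademacher priors used in [4].

**Result 2 (Prescribed recovery sets).** *Let $P_X$ be any non-Gaussian prior, and let $A,B\subset(0,\infty)$ be disjoint compact sets. There are a one-cut polynomial potential and $c>0$ such that*

$$\lim_N\mathrm{mmse}_N(\lambda)=1\quad(\lambda\in A),\qquad\limsup_N\mathrm{mmse}_N(\lambda)\le1-c\quad(\lambda\in B).$$

*For the Gaussian prior and any one-cut polynomial potential with spectrum $[a,b]$, weak recovery is instead impossible for $\lambda<1/g(b)$ and possible for $\lambda>1/g(b)$.*

### A. A criterion for impossibility

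We adapt the truncated second moment method, used for Gaussian noise in [17, 18].

**Lemma 6.** *For every prior and $c_0\in(0,1]$ there is $\zeta>0$ with the following property. If $V$ is a polynomial potential, $\phi_\lambda\ge c_0$ on $\mathbb R$, and $\int(\phi_\lambda-1)^2d\rho_V\le\zeta$, then $\mathrm{mmse}_N(\lambda)\to1$.*

*Proof.* By Bernstein's inequality there is $\beta>0$, depending on the prior, such that

$$(P\otimes P)(|q|\ge t)\le2e^{-\beta Nt^2},\qquad0\le t\le1.\tag{13}$$

Put $q_0=c_0/2$. Choose $\zeta$ with $5\sqrt\zeta<\beta q_0^2$ and $5\zeta/c_0^2\le\beta/2$. Fix $\varepsilon\in(0,q_0)$, and take $0<\theta<\min(\sqrt\zeta,\beta\varepsilon^2/6)$.

*Large overlaps.* We have $I_\theta\le\frac12\int(\theta+\phi-1)\,d\rho\le\sqrt\zeta$. By (7), w.h.p. $L_\theta\le e^{N\sqrt\zeta}$ for both replicas. Then (8) and (13) give

$$\mathbb P(|q|\ge q_0)\le o(1)+2e^{N(5\sqrt\zeta-\beta q_0^2)}\to0 .$$

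*Intermediate overlaps.* Let $d=(\theta+\phi)^{-1}-1$. Then $|d|\le1/c_0$ and $\int d^2d\rho\le4\zeta/c_0^2$. Let $\mathcal E$ be the event that

- $\varepsilon\le|q|\le q_0$;
- $\|x\|^2/N$ and $\|x'\|^2/N$ are within $N^{-1/3}$ of one;
- $\operatorname{Tr}d(Y)^2\le\beta N/2$.

The last two conditions hold w.h.p., so it suffices to show that $\mathbb P(\mathcal E)\to0$.

Under $Q$, the eigenvectors of $Y$ are Haar distributed given its eigenvalues $y_i$. Let $\Gamma(x,x')$ be the average of $L_\theta(x,Y)L_\theta(x',Y)$ over the eigenvectors. It depends on $(x,x')$ only through their Gram matrix.

Let $(w,w')$ have i.i.d. Gaussian coordinate pairs with unit variances and correlation $q$. With probability at least $1/2$, its Gram matrix is within $2N^{2/3}$ of that of $(x,x')$, entry by entry. Any pair of vectors can be rotated onto the columns of the square root of its Gram matrix. The two pairs are therefore within $o(\sqrt N)$ of each other after a rotation.

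Since $\phi$ is bounded, it follows that $\Gamma(x,x')\le e^{o(N)}\mathbb E\Gamma(w,w')$, uniformly on $\mathcal E$. As $|qd|\le1/2$, a two-dimensional Gaussian integral gives

$$\mathbb E\Gamma(w,w')=\prod_i\big(1-q^2d(y_i)^2\big)^{-1/2}\le e^{\beta Nq^2/2}.$$

Inserting this in (8) and integrating the tail bound (13), we find

$$\mathbb P(\mathcal E)\le o(1)+4\exp\big(3\theta N-\beta N\varepsilon^2/2+o(N)\big)\to0 .$$

So $q\to0$ in probability, and (2) concludes. ∎

### B. Proof of Result 2

Choose a smooth compactly supported $\omega\ge0$ that is positive on $A\cup\{0\}$ and vanishes on the $2r$-neighborhood of $B$, for some $r>0$. Fix a small $\eta>0$ and put $F_1(z)=z-\eta g_\omega(z)$. As for (12), $g_1=1/F_1$ is the transform of a smooth compactly supported density $\rho_1$. For $\eta$ small enough it has two further properties.

- For $\lambda\in A$, the equation $F_1(t)=\lambda$ has no real solution. A solution would need both $t=\lambda+O(\eta)$ and $\omega(t)=0$. By compactness, and since $g_1$ vanishes at infinity, $|1-\lambda g_1(t)|$ is bounded below on $A\times\mathbb R$.
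- For $\lambda\in B$, the function $F_1$ is real, positive and analytic on $[\lambda-r,\lambda+r]$. It goes from below $\lambda-r/2$ to above $\lambda+r/2$ there.

We now dilute $\rho_1$. Let $\rho_2$ be a smooth density on $[1,2]$ with transform $g_2$. For small $p>0$ set

$$\rho(t)=\rho_1(t/p)+p(1-p)\rho_2(pt),\qquad g(z)=g_1(z/p)+p(1-p)g_2(pz).$$

Then $\rho$ is a probability density with transform $g$. In the rest of the proof, $c_0,c_1,C$ denote positive constants independent of $p$.

The second term of $g$ is uniformly $O(p)$. Hence $\phi_\lambda\ge2c_0$ on $\mathbb R$ for $\lambda\in A$ and small $p$. Moreover $|\phi_\lambda-1|\le C|g|$ and $g_1,g_2\in L^2(\mathbb R)$, so

$$\int(\phi_\lambda-1)^2d\rho\le C\|\rho\|_\infty\|g\|_{L^2(\mathbb R)}^2\le Cp .$$

For $\lambda\in B$ and small $p$, the function $g$ is real and analytic on $[p(\lambda-r),p(\lambda+r)]$. It takes the value $1/\lambda$ there, at a point where $|g'|\le C/p$. That point is an atom of $\nu_\lambda$ of mass $1/(\lambda^2|g'|)$. Thus $m(\lambda)\ge3c_1p$.

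Fix $p$ so small that $Cp<\zeta$, with $\zeta$ from Lemma 6. Take $\theta$ from Lemma 3 with accuracy $c_1p$. By Lemma 5 there is a one-cut polynomial potential that satisfies the hypotheses of Lemma 6 on $A$ and has $m_\theta\ge2c_1p$ on $B$. Lemmas 6 and 3 prove the first part, with $c=(c_1p)^2$.

Now let the prior be Gaussian. If $\lambda<1/g(b)$, then $\phi$ has no zero: $g$ is non-real on $(a,b)$, negative on $(-\infty,a]$, and at most $g(b)$ on $[b,\infty)$. So $m=0$, and Lemma 2 with $\kappa,\varepsilon\downarrow0$ gives $\mathrm{mmse}_N\to1$.

If $\lambda>1/g(b)$, then $\nu_\lambda$ has an atom beyond $b$. By interlacing, (b) and (6), the squared overlap of the top eigenvector with $x/\|x\|$ tends to the mass of that atom, as in [8]. ∎

### C. Consequence for the Gaussian surrogate

Suppose $\tilde\lambda(\lambda)$ is any SNR at which the Wigner model with the same prior has the same limiting MMSE. The Wigner MMSE is non-increasing. For the potential of Result 2, this forces

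$$\tilde\lambda(\lambda)<\tilde\lambda(\lambda')\qquad\text{for all }\lambda\in A,\ \lambda'\in B,$$

however $A$ and $B$ interlace. This does not contradict the correspondence of [4] at a fixed $\lambda$. It shows that the correspondence cannot be strengthened to an order-preserving change of the SNR, for any non-Gaussian prior.

## V. A weighted I-MMSE relation

Given Results 1 and 2, one might expect the mutual information to be non-monotone as well. We now show that this cannot happen at order $N$.

In this section $x$ is any random vector independent of $Z$ such that $\|x\|^2/N\to1$ in $L^p$ for all finite $p$. Its entries need not be independent. Equations (2) and (6) remain valid.

Let $\Pi$ be the projector on the orthogonal complement of the posterior sample $x'$, and let $\tilde Y$ be the compression of $Y$ to that subspace. The vector $\Pi x$ is the part of the signal that the sample misses. Define its spectral measure $\tau_N$ by

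$$\int\psi\,d\tau_N=\frac1N(\Pi x)^\intercal\psi(\tilde Y)\,\Pi x .$$

**Result 3 (Weighted I-MMSE relation).** *For every potential and every such signal law, $i_N$ is absolutely continuous for large $N$. It has a derivative $i_N'$, given by (15) below, that is bounded uniformly in $N$ and $\lambda$. For each $\lambda>0$,*

$$\mathrm{mmse}_N(\lambda)=\mathbb E\int d\tau_N+o(1),\qquad i_N'(\lambda)=\frac\lambda2\,\mathbb E\int|g(t)|^2\,d\tau_N(t)+o(1).\tag{14}$$

*In particular, $\liminf_N\big(i_N(\lambda')-i_N(\lambda)\big)\ge0$ whenever $\lambda'>\lambda$.*

For $V(t)=t^2/2$, one has $|g|=1$ on the spectrum, and (14) is the usual relation. The first step below, which writes the derivative through the score of the noise, is classical [19]. The new point is that the resulting expression has a non-negative weight, with no convexity assumption on $V$.

*Proof.* Put $u=x/\sqrt N$, $v=x'/\sqrt N$ and $Z'=Y-\lambda vv^\intercal$. The mass of $\tau_N$ is $\|u\|^2-(u^\intercal v)^2/\|v\|^2$ when $v\ne0$, which holds w.h.p. With (2), this gives the first identity.

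*Step 1: the derivative.* We have

$$Ni_N=-\mathbb E\log\int P(dw)\exp\Big(-\frac N2\Big[\operatorname{Tr}V\Big(Z+\frac\lambda N(xx^\intercal-ww^\intercal)\Big)-\operatorname{Tr}V(Z)\Big]\Big),$$

where $P$ is the law of $x$. The noise density has bounded gradient, so the inner integral is $C^1$ in $\lambda$. Differentiating gives $\frac12\mathbb E[u^\intercal V'(Z')u-v^\intercal V'(Z')v]$ for $i_N'$.

By the Nishimori identity, $(x',Z')$ has the law of $(x,Z)$. Together with (b), this bounds all moments of both terms uniformly in $\lambda$ and large $N$, which justifies the differentiation by Fubini's theorem. Integration by parts gives $\mathbb EV'(Z)=0$, so the second term has mean zero. Therefore

$$i_N'(\lambda)=\frac12\,\mathbb E\,u^\intercal V'(Z')u.\tag{15}$$

*Step 2: a resolvent identity.* For non-real $z$, let $G=(z-Y)^{-1}$ and write $G_{uv}=u^\intercal Gv$, and similarly for the other pairs. By the Schur complement formula, the Stieltjes transform of $\tau_N$ is $g_\tau=G_{uu}-G_{uv}^2/G_{vv}$. By Sherman–Morrison,

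$$u^\intercal(z-Z')^{-1}u=G_{uu}-\frac{\lambda G_{uv}^2}{1+\lambda G_{vv}}=\frac{G_{uu}+\lambda G_{vv}\,g_\tau}{1+\lambda G_{vv}} .$$

Both $G_{uu}$ and $G_{vv}$ tend to $g/(1-\lambda g)$ by (6). The right side is thus $g+\lambda g\,g_\tau+o(1)$ in probability. For $\psi(t)=1/(z-t)$, this says

$$u^\intercal\psi(Z')u-\int\psi\,d\rho-\lambda\iint\frac{\psi(t)-\psi(s)}{t-s}\,d\rho(s)\,d\tau_N(t)\to0.\tag{16}$$

W.h.p. all the spectra involved lie in a fixed compact interval, and the left side of (16) is a uniformly bounded linear functional on $C^1$ of that interval. The functions $1/(z-t)$ span a dense subspace, so (16) extends to $\psi=V'$. Since $\int V'd\rho=0$, we get

$$u^\intercal V'(Z')u=\lambda\int\Lambda\,d\tau_N+o(1)\quad\text{in probability},\tag{17}$$

with $\Lambda$ as in (3).

*Step 3: the sign of the weight.* The matrix $\tilde Y$ is also the compression of $Z'$ to $v^\perp$. Each of its eigenvalues is therefore an eigenvalue of $Z'$ or a zero of $v^\intercal(t-Z')^{-1}v$.

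Since $v$ is independent of $Z'$, this last function converges to $g$ in probability, uniformly on compact subsets of $\mathbb R\setminus\mathcal S$. So w.h.p. $\tau_N$ is carried by any given neighborhood of $\mathcal S\cup\{g=0\}$.

On $\mathcal S$ we have $V'=g+\bar g$, so (3) gives $\Lambda=|g|^2$. At a zero of $g$, (3) gives $\Lambda=0=|g|^2$. By continuity, $\Lambda$ may be replaced by $|g|^2$ in (17). Both sides then have bounded second moments, and taking expectations proves (14). The last assertion follows by bounded convergence. ∎

## Appendix: Dependence of the prior on the target curve

In Result 1, the neighborhood of the normal law shrinks with the target and the accuracy. This is necessary even if one asks only for the MMSE. Every such neighborhood contains priors of the following kind, for which nearly perfect recovery persists as the SNR grows.

**Proposition.** *Let $P_X$ be a non-Gaussian prior whose density with respect to $\mathcal N(0,1)$ is at most $e^\beta$. For every $\varepsilon\in(0,1)$ there is $a>0$ such that, for every polynomial potential and all $\lambda'>\lambda>0$,*

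$$\liminf_N\mathrm{mmse}_N(\lambda)<a\quad\Longrightarrow\quad\limsup_N\mathrm{mmse}_N(\lambda')\le\varepsilon .$$

*Proof.* Work first at SNR $\lambda$. By (2),

$$\frac1N\,\mathbb E\min_\pm\|x\pm x'\|^2\le2\,\mathrm{mmse}_N+o(1).$$

Along a subsequence, the event $\min_\pm\|x\pm x'\|^2\le4aN$ therefore has probability at least $1/2$.

Let $\Sigma=(1+\phi_\lambda(Y))^{-1}$ and $s=\int(1+\phi_\lambda)^{-1}d\rho$. W.h.p. $\operatorname{Tr}\Sigma\ge sN/2$. For such $Y$ and independent $w,w'\sim\mathcal N(0,\Sigma)$, Chernoff's bound gives

$$\mathbb P(\|w\pm w'\|^2\le4aN)\le e^N\det(I+\Sigma/a)^{-1/2}\le\exp\Big(N-\frac{sN}4\log(1+1/a)\Big).$$

The last step uses concavity of the logarithm and $0\preceq\Sigma\preceq I$. Now apply (8) with $\theta=1$, together with $P\le e^{\beta N}\gamma$. The resulting upper bound cannot tend to zero, which forces

$$s\le\frac{16+8\beta}{\log(1+1/a)} .$$

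The function $\lambda\mapsto\phi_\lambda(t)$ is convex and equals one at $\lambda=0$, so $\phi_\lambda\le\max(1,\phi_{\lambda'})$. For $\theta\le1$ this gives $1+\phi_\lambda\le(2/\theta)(\theta+\phi_{\lambda'})$, and hence $1-m_\theta(\lambda')\le2s/\theta$.

Take $\theta$ from Lemma 3 with accuracy $\varepsilon/4$, and then $a$ so small that $2s/\theta\le\varepsilon/4$. Lemma 3 gives $\limsup\mathrm{mmse}_N(\lambda')\le1-(1-\varepsilon/2)^2\le\varepsilon$. ∎
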